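# Resonances in Diffusive Scattering: Exact Results and a Sharp Criterion for Frequency Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random-matrix model of Elattari, Kagalovsky and Weidenmüller for a disordered sample with resonant scatterers. We work at the band centre, with a fixed number of GOE slices coupled on the σ-model scale, and let the slice dimension tend to infinity first. Resonances do not couple directly to the leads or to other slices. For any number of resonances, with any widths and mutual couplings, we find the mean level density exactly and prove that the distribution of the scattering matrix at fixed energy is unchanged. For identical slices we give a necessary and sufficient condition under which the level density, the delay time, the energy-dependent scattering matrix and the level statistics are all described by a rescaling of the frequency, and we bound the error for the scattering matrix. For $m$ uncoupled resonances of width $\Gamma$ per slice and background level spacing $d$, the condition holds across the whole resonance line if and only if $m\Gamma/d\to\infty$.

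## 1. Introduction and Motivation

A wave crossing a medium of resonant scatterers spends part of its time inside them. In the experiment of Ref. [4] on light in TiO$_2$ powder, this storage lowered the diffusion constant far below the value expected from the mean free path.

Elattari, Kagalovsky and Weidenmüller [1] described the effect by adding $m$ resonant states to each slice of the random-matrix model of Ref. [5]. Using supersymmetry, they found that the mean conductance is unchanged. They also found that the frequency $\omega$ enters correlation functions only through $\omega/d_{\rm eff}$, where $d_{\rm eff}$ is the mean level spacing per slice with the resonances included. The diffusion constant is then proportional to $d_{\rm eff}$. The derivation is formal. It keeps the first order in $\omega/\Gamma$, and it treats mutually coupled resonances by a saddle point although $m$ is fixed.

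We go beyond this in three ways, in the setting stated in the abstract and specified in Section 2.

First, we prove statements that are exact for every $m$, every width and every coupling among the resonances of a slice. The whole distribution of the scattering matrix at fixed energy is unchanged. The mean level density is a constant plus a sum of Lorentzians. For identical slices the mean delay time is multiplied by exactly $d/d_{\rm eff}$.

Second, we compare the energy-dependent scattering matrix itself with the rescaled one, which covers correlation functions of all orders. The constant in the error bound does not depend on the resonances. The sample need not be metallic.

Third, for identical slices we determine exactly when the rescaling is correct. The condition $\omega\ll\Gamma$ is not sufficient: the distribution of the delay time, a property at $\omega\to0$, is in general not rescaled.

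A simple picture explains these results. A resonance acts as a channel closed with an energy-dependent reflection phase. The constant part of that phase has no statistical effect. Its slope $\tau_a$ adds a delay $\tau_a\chi_a^2$, where $\chi_a^2$ is a Porter–Thomas intensity. The total delay in a slice is thus proportional to $1+\sum_a\tau_a\chi_a^2$, whose mean is $d/d_{\rm eff}$. Rescaling is a law of large numbers for this sum.

The closest earlier result besides Ref. [1] is Ref. [2]. It computes, by supersymmetry, the two-level function of one GUE slice with uncoupled resonances, and observes that rescaling is accurate for $\Gamma\gg d_{\rm eff}$. Our criterion reduces to this at the centre of the line. Classical waves are discussed in Ref. [3]. Without resonances, M. and T. Shcherbina [6] derived the σ-model rigorously for certain spectral correlators of unitary block matrices, in the scaling used here. Ref. [7] is a recent review of random-matrix scattering.

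Several ideas in the proof have precedents. The invariance in Proposition 5 extends Wigner's conjecture to coupled slices; Brouwer, Frahm and Beenakker [8] derived it for one cavity from the circular ensemble. Scalar limit theorems of this kind are in Refs. [9,10]. Replacing many weak channels by a uniform energy shift is familiar from the theory of absorption [11]. Averaging by analyticity goes back to Ref. [12], and Itô's formula for resolvents is used as in Ref. [13].

Section 2 defines the model and states the results. Section 3 treats one slice, Section 4 treats the whole sample, and Section 5 concludes.

## 2. The model

There are $K$ slices with $N$ background states each, and $P_j$ projects on slice $j$. Energies are measured from the band centre in units of $\lambda/N$, with $\lambda$ as in Ref. [1], so that $d=\pi$. The background Hamiltonian is
$$H=\bigoplus_jH_j+B .$$
The $H_j$ are independent GOE matrices with off-diagonal variance $N$. The real symmetric matrix $B$ is independent of them and has zero diagonal blocks. Its entries between slices $i\ne j$ are independent centred Gaussians of fixed variance $\kappa_{ij}\ge0$. The chain of Ref. [1] has $\kappa_{j,j+1}=Np^2/\lambda^2$, which is the σ-model coupling up to a constant. Any other geometry is allowed.

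In slice $j$ choose $M_j+m_j$ orthonormal real vectors. The first $M_j$, from all slices, form the $M=\sum M_j$ columns of $U_1$. The others form $U_2$, and $U=(U_1,U_2)$. Let $h=\bigoplus h_j$ and $v=\bigoplus v_j$, where $h_j$ is real symmetric, $v_j$ is real invertible, and both are $m_j\times m_j$. The full Hamiltonian is
$$\mathbf H=\begin{pmatrix}H&\sqrt N\,U_2v\\ \sqrt N\,v^TU_2^T&h\end{pmatrix}.$$
Ref. [1] has $h_j=E_1+H_{\rm res}$ and $v_j=\sqrt\alpha\,1$, so that $\Gamma=\alpha$. If $h$ is random we condition on it. Since $h$ is arbitrary, we take the observation energy to be $0$.

The leads are attached through $\sqrt N\,U_1w$, with a fixed real $M\times M$ matrix $w\neq0$. Write $c(X)=(1+iX)(1-iX)^{-1}$. The reaction, scattering and time-delay matrices are
$$k_N(z)=N\,U_1^T(\mathbf H-z)^{-1}U_1,\qquad S_N=c(w^Tk_Nw),\qquad Q_N=-iS_N^{-1}S_N' ,$$
where $U_1$ is extended by zero to the resonant states. The Landauer conductance $g$ is a polynomial in the entries of $S_N$ and $\bar S_N$. A superscript $0$ refers to the sample without resonances. **The number $K$, the couplings $\kappa_{ij}$ and the leads are fixed throughout.**

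Let $\zeta_a=E_a-i\Gamma_a$ be the eigenvalues of $h-iv^Tv$, so that $\Gamma_a>0$. Put
$$L=\bigoplus_j L_j=(h-iv^Tv)^{-1},\qquad R_j=1+\operatorname{Im}\operatorname{tr}L_j,\qquad R=\frac1K\sum_jR_j,$$
$$\varepsilon=\frac{\|L\|}{R},\qquad \varepsilon'=\max_j\Big|\frac{R_j}{R}-1\Big| .$$
For identical slices, meaning that $h_j$ and $v_j$ do not depend on $j$, we have $\varepsilon'=0$.

**Theorem 1.** *Fix $h$ and $v$. As $N\to\infty$, the joint law of $S_N(x)$ and $Q_N(x)$ at finitely many real $x$ converges. Call the limits $S$ and $Q$.*

*(a) The mean counting measure of the levels of $\mathbf H$ converges vaguely to $\rho(x)\,dx$, where*
$$\rho(x)=\frac1\pi\Big(K+\sum_a\frac{\Gamma_a}{(x-E_a)^2+\Gamma_a^2}\Big).$$
*In particular $R=\pi\rho(0)/K=d/d_{\rm eff}$.*

*Moreover, $S$ and $S^0$ can be realized on one probability space so that the following hold.*

*(b) $S(0)=S^0(0)$.*

*(c) If $\varepsilon'=0$, then $\mathbb E[Q(0)\mid S^0(0),Q^0(0)]=R\,Q^0(0)$.*

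*(d) For all $x_*>0$ and $p_*>0$ there is a constant $C$, independent of the $m_j$, $h$ and $v$, such that*
$$\mathbb P\Big(\|S(x/R)-S^0(x)\|>C(\sqrt\varepsilon+\varepsilon')\Big)\le p_*\qquad\text{for }|x|\le x_* .$$

In the next statement, a *level process* is any limit point in law, as $N\to\infty$, of the counting measure of the levels. Without resonances it is unique.

**Theorem 2.** *Let the slices be identical, take $N\to\infty$ first, and let $(m,h,v)$ run through any sequence. The following are equivalent.*

1. *$\varepsilon\to0$.*
2. *$R^{-1}\rho(x/R)\,dx\to(K/\pi)\,dx$ vaguely, and $R^{-1}\operatorname{tr}Q(0)\to\operatorname{tr}Q^0(0)$ in law.*
3. *Statement 2 holds, all finite-dimensional distributions of $S(x/R)$ converge to those of $S^0(x)$, and the level process dilated by $R$ converges in law to the resonance-free one.*

**Corollary.** *For $h_j=E_1\,1$ and $v_j=\sqrt\alpha\,1$ of size $m\geq1$, the statements of Theorem 2 hold for every sequence of detunings $E_1$ if and only if $m\alpha\to\infty$. One always has $\varepsilon\le(4m\alpha)^{-1/2}$.*

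Indeed, with $r=|E_1-i\alpha|$ we have $R=1+m\alpha/r^2$ and $1/\varepsilon=r+m\alpha/r\ge2\sqrt{m\alpha}$. If $m\alpha$ is bounded along a subsequence, the choice $r=\max(\alpha,\sqrt{m\alpha})$ keeps $1/\varepsilon$ bounded along it.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. We use three published results.

**(A)** Add any fixed real symmetric matrix to $\bigoplus H_j$. The number $\mathcal N$ of eigenvalues in an interval $I$ obeys $\mathbb E\mathcal N\le CK|I|$ and $\mathbb E\mathcal N(\mathcal N-1)\le(CK|I|)^2$ [14, Theorems 2 and 3]. By conditioning on $B$, this applies to $H$.

**(B)** For $\eta>0$, $\limsup_N\mathbb E|\operatorname{tr}(H_j-i\eta)^{-1}-i|^2\le C/\eta^2$ [15, Theorem 1.1].

**(C)** Let $\Omega$ be an $N\times N$ COE matrix with eigenvalues $e^{-2ix_k/N}$, $|x_k|\le\pi N/2$. The $x_k$ and the eigenvalues of $H_j$ both converge in law to the Sine$_1$ process of density $1/\pi$ [16]. Also $\mathbb E|\operatorname{tr}\Omega^l|^2\le2l$ for $l\geq1$ [17].

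A *Herglotz function* is an analytic, symmetric-matrix-valued function on the upper half-plane $\mathbb C^+$ with nonnegative imaginary part. We use locally uniform convergence, for which tightness at $z=i$ implies tightness. We also need an elementary fact.

**(D)** Let rational Herglotz functions $F_N$, real on the real axis, converge in law to $F$. Let $x$ be real, and suppose that $\limsup_N\mathbb P(F_N\text{ has a pole within }\delta\text{ of }x)\to0$ as $\delta\to0$. Then $F$ is almost surely analytic at $x$, and $F_N(x)$, $F_N'(x)$ converge jointly with $F_N$.

This holds because the Herglotz functions whose representing measure vanishes on $(x-\delta,x+\delta)$ form a closed set, on which both evaluations are continuous.

## 3. One slice with resonances

### The background

Given a partition of the indices into $r$ blocks with projectors $P_1,\dots,P_r$, put
$$[Z]=(Z;\operatorname{tr}P_1Z,\dots,\operatorname{tr}P_rZ),\qquad \|[Z]\|^2=\|Z\|_2^2+\sum_j|\operatorname{tr}P_jZ|^2\le2\|Z\|_1^2 .$$
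Let $Y$ have $n$ independent columns, each a standard Gaussian vector supported in one block. Then
$$\mathbb E\big(\|Y^TZY\|_2^p+\|ZY\|_2^p\big)\le C_{n,p}\|[Z]\|^p, \tag{1}$$
with a constant independent of the dimension.

Let $A_N(z)$ denote either $(H_j-z)^{-1}$ or its circular counterpart
$$\frac iN\,\frac{1+T}{1-T},\qquad T=e^{2iz/N}\Omega . \tag{2}$$
Their eigenvalues $a_k(z)$ are $1/(x_k-z)$ and $N^{-1}\cot((x_k-z)/N)$, respectively. Label the levels so that $x_0<0\le x_1$. Write $A_N$ in its eigenbasis and pad it with zeros to a matrix indexed by $\mathbb Z$.

Attach an independent standard Gaussian row of length $n$ to each label. Let $Y$ consist of the rows of the occupied labels. Then $\hat U=Y(Y^TY)^{-1/2}$ is a uniformly distributed isometry. Consider
$$F=(Y,\ 1),\qquad F=(\sqrt N\hat U,\ 1),\qquad F=(\sqrt N\hat U,\ 1-\hat U\hat U^T). \tag{3}$$
The matrix $F^TA_NF$ has two blocks of indices, the $n$ channels and the labels.

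**Lemma 1.** *The ensembles can be coupled so that $[F^TA_N(z)F]$ converges in probability for each $z\in\mathbb C^+$. The limit is the same for both ensembles and all three choices of $F$.*

*Proof.* By (C) and Skorokhod's theorem we may assume that, in both ensembles, each $x_k$ converges almost surely to the corresponding point of one Sine$_1$ process. For fixed $z$ and $\eta$ and large $N$,
$$|a_k(z)|^2+|a_k(z)-a_k(i\eta)|\le \frac{C}{1+x_k^2}.$$
The mean densities are bounded, by (A) and by rotation invariance of the COE. So the levels with $|x_k|>y$ contribute $O(1/y)$ in expectation to the sums of these quantities. Hence $A_N(z)$ converges in probability in $\|\cdot\|_2$, and $\operatorname{tr}A_N(z)-\operatorname{tr}A_N(i\eta)$ converges in probability, with common limits.

In the circular case,
$$\operatorname{tr}A_N(i\eta)-i=\frac{2i}N\sum_{l\ge1}e^{-2l\eta/N}\operatorname{tr}\Omega^l .$$
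The terms are orthogonal by rotation invariance, so (C) bounds the mean square by $C/\eta^2$. In the Gaussian case we have (B). Letting $\eta\to\infty$ shows that $\operatorname{tr}A_N(z)$ is Cauchy in probability, across both ensembles. By (1), this proves the lemma for $F=(Y,1)$.

For the other choices, $Y^TY/N\to1$, while $\|A_NY\|_2$ and $\|Y^TA_NY\|$ are tight. So $Y$ may be replaced by $\sqrt N\hat U$. Inserting $1-\hat U\hat U^T$ then adds terms of bounded rank whose norms are of order $N^{-1/2}$ in probability. ∎

### The resonances

For a matrix $\mathcal K$ in $2\times2$ block form, define
$$\mathcal K\star\Sigma=\mathcal K_{11}+\mathcal K_{12}\Sigma(1-\mathcal K_{22}\Sigma)^{-1}\mathcal K_{21}.$$
This is well defined and continuous when both imaginary parts are nonnegative and one is positive definite. With $\mathcal S=c(\mathcal K)$ and $\theta=c(\Sigma)$,
$$c(\mathcal K\star\Sigma)=\mathcal S_{11}-\mathcal S_{12}\,\theta\,(1+\mathcal S_{22}\theta)^{-1}\mathcal S_{21}. \tag{4}$$
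To check this, write $q=\mathcal Kp$ as $p+iq=\mathcal S(p-iq)$. The closure $p_2=\Sigma q_2$ becomes $p_2-iq_2=-\theta(p_2+iq_2)$, and eliminating the second block gives (4).

Let $G(z)=(H-z)^{-1}$ and $\mathcal K_N=NU^TGU$. Eliminating the resonant states gives
$$k_N=\mathcal K_N\star\Sigma,\qquad \Sigma(z)=v(h-z)^{-1}v^T . \tag{5}$$
The next lemma removes the constant part of the reflection matrix $c(\Sigma)$.

**Lemma 2.** *There are a symmetric unitary $u=\bigoplus u_j$ and a Herglotz function $\sigma=\bigoplus\sigma_j$, with $\operatorname{Im}\sigma>0$ on $\mathbb C^+$, such that $c(\Sigma)=u\,c(\sigma)\,u$ and $\sigma(0)=0$. The matrix $\tau_j=\sigma_j'(0)$ is real symmetric and has the eigenvalues of $\operatorname{Im}L_j\geq 0$. For $|z|\,\|L\|\le1/2$,*
$$\|\sigma_j(z)-z\tau_j\|_1\le2|z|^2\|L\|(R_j-1). \tag{6}$$

*Proof.* We omit $j$. We have $\theta(z)=c(\Sigma(z))=1+2ivL_zv^T$ with $L_z=(h-iv^Tv-z)^{-1}=L(1-zL)^{-1}$. The identity $L_z-L^*=L_z(2iv^Tv+z)L^*$ gives
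$$\theta(z)\theta(0)^*=1+2iz\,J(1-zL)^{-1}J^*,\qquad J=vL,\qquad J^*J=\operatorname{Im}L .$$
Let $u$ be a symmetric unitary square root of the symmetric unitary matrix $\theta(0)$. For $z\in\mathbb C^+$, the matrix $u^{-1}\theta(z)u^{-1}=u^{-1}\theta(z)\theta(0)^*u$ is a symmetric strict contraction. Its preimage under $c$ is
$$\sigma(z)=z\,u^{-1}J(1-z\operatorname{Re}L)^{-1}J^*u .$$
Thus $\tau=u^{-1}JJ^*u$ is Hermitian and symmetric, hence real. The bound (6) follows from $\|J\|_2^2=\operatorname{tr}\operatorname{Im}L$. ∎

We have $\operatorname{tr}\tau_j=R_j-1\le KR$ and $\|\tau_j\|\le\varepsilon R$. For bounded $z$ and small $\varepsilon$, (6) therefore yields
$$\|\sigma_j(z/R)\|_2\le C\sqrt\varepsilon,\qquad \big|\operatorname{tr}\sigma_j(z/R)-(z-z/R)\big|\le C(\varepsilon+\varepsilon'). \tag{7}$$

## 4. Scattering by the whole sample

### Switching on a Gaussian coupling

One stability estimate serves both for the limit $N\to\infty$ and for the limit $\varepsilon\to0$.

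Take $r$ blocks of indices. Let $B_t$, $0\le t\le1$, be a real symmetric matrix of independent Brownian motions, with variance $\kappa_{ij}t$ between blocks $i$ and $j$, where $\kappa_{jj}=0$. For $\xi=(X;s_1,\dots,s_r)$, with $\|\xi\|^2=\|X\|_2^2+\sum|s_j|^2$, consider
$$d\xi=-[X\,dB\,X]+\sum_{i,j}\kappa_{ij}\big[s_jXP_iX+XP_iX^TP_jX\big]\,dt . \tag{8}$$
By Itô's formula, $\xi_t=[(1+AB_t)^{-1}A]$ solves (8) whenever the inverse exists for all $t$. We also allow initial values in which $s_j\ne\operatorname{tr}P_jX$.

**Lemma 3.** *Let $\xi$ and $\xi'$ solve (8) with the same $B_t$ and with deterministic initial values. For $0<y\le1$,*
$$\mathbb P\Big(\sup_t\|\xi_t\|\le D,\ \sup_t\|\xi_t-\xi_t'\|>y\Big)\le C\,\frac{\|\xi_0-\xi_0'\|^2}{y^2}.$$
*The constant depends on $D$, $r$ and $\kappa$, but not on the dimensions.*

*Proof.* Since $\|XZX'\|_1\le\|X\|_2\|Z\|\|X'\|_2$, the drift is a sum of bounded multilinear maps of $\xi$. For the noise, let $e_a$ be the coordinate vectors. The matrix $Xe_ae_b^TX'$ has rank at most one, so
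$$\sum_{a,b}\|[Xe_ae_b^TX']\|^2\le2\|X\|_2^2\|X'\|_2^2 .$$
Both coefficients are thus Lipschitz on the ball of radius $D+1$, with dimension-free constants. Stop when either solution leaves this ball. The inequalities of Doob and Gronwall give $\mathbb E\sup_t\|\xi_t-\xi_t'\|^2\le C\|\xi_0-\xi_0'\|^2$ for the stopped processes. On the event in question the difference reaches $y$ no later than the stopping time. Markov's inequality finishes the proof. ∎

Now let the blocks be the slices, with $B_1=B$, and put $G_t=(\bigoplus H_j+B_t-z)^{-1}$. From here on, $Y=(Y_1,Y_2)$ is independent of $H$ and has the shape of $U$. Each of its columns is an independent standard Gaussian vector in the corresponding slice.

**Lemma 4.** *Fix $z\in\mathbb C^+$. Each moment of $\|[G_t]\|$ is bounded uniformly in $t$ and in large $N$. For $F=(Y,1)$, the quantity $\mathbb E\sup_t\|[F^TG_tF]\|^2$ is bounded uniformly in large $N$.*

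*Proof.* Write $G=G_t$, $s_j=\operatorname{tr}P_jG$ and $s=\max|s_j|$. Then
$$\|G\|\le1/\operatorname{Im}z,\qquad \|G\|_2^2=\operatorname{Im}\operatorname{tr}G/\operatorname{Im}z\le Cs .$$
Multiply the identity $\operatorname{tr}P_j(\bigoplus_i H_i+B_t)G=N+zs_j$ by $f=s_j^{p-1}\bar s_j^{\,p+1}$ and integrate by parts. With $V_{jj}=N$ and $V_{ji}=\kappa_{ji}t$ for $i\ne j$, this gives
$$\mathbb E(N+zs_j)f=\sum_iV_{ji}\,\mathbb E\Big(-(s_js_i+\operatorname{tr}P_jGP_iG)f+\sum_{a\in j,\,b\in i}G_{ba}\,\partial_{ab}f\Big).$$
Here $\partial_{ab}$ is the derivative in the direction $e_ae_b^T+e_be_a^T$, so that $\partial_{ab}s_j=-2(GP_jG)_{ab}$. By Cauchy–Schwarz, the inner sum is at most $Cs^{2p-1}\|G\|_2^2\le Cs^{2p}$ in modulus.

The term $i=j$ contains $Ns_j^2f=N|s_j|^{2p+2}$. Dividing by $N$ and summing over $j$, we obtain
$$\mathbb Es^{2p+2}\le C\,\mathbb E(s^{2p}+s^{2p+1})+\frac CN\,\mathbb Es^{2p+2}.$$
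This bounds $\mathbb Es^{2p+2}$ for large $N$ and proves the first claim.

By (1), the moments of $[F^TG_tF]$ are bounded as well. This process solves (8), with the channels as an additional uncoupled block. The coefficients of (8) grow polynomially, so Doob's inequality gives the second claim. ∎

### The limit and its invariance

**Proposition 5.** *The functions $\mathcal K_N$ and $\mathcal K_N^Y=Y^TGY$ converge in law to the same random Herglotz function $\mathcal K$. For every unitary $u$ that is block diagonal with respect to the slices, the functions $u\,c(\mathcal K)\,u^T$ and $c(\mathcal K)$ have the same law. Moreover, $\mathbb E\mathcal K(z)=i\,1$ and $\mathbb E\operatorname{tr}G(z)\to iK$.*

*Proof.* The eigenvector matrices of the GOE and the COE are Haar orthogonal and independent of the eigenvalues. The laws of $B_t$ and $Y$ are invariant under rotations within slices. We may therefore work in the eigenbases, with $U$ uniformly distributed in each slice.

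Couple each slice as in Lemma 1, let $A=\bigoplus_jA_N^{(j)}$, and use one Brownian array for all $N$. Start (8) from $[F^TAF]$, with the channels uncoupled. At time $1$ the matrix component is
$$F^T(A^{-1}+\Pi B\Pi)^{-1}F ,$$
where $\Pi$ is the second entry of $F$ in (3). The inverse exists at all times because $\operatorname{Im}A>0$ on the occupied labels. Padding with zeros has no effect.

For the Gaussian ensemble, the first two choices in (3) give the channel blocks $\mathcal K_N^Y$ and $\mathcal K_N$. For the circular ensemble and the third choice, call the channel block $\mathcal K_N^c$. Lemma 4 bounds the first of these solutions. By Lemmas 1 and 3, all three channel blocks converge in probability to a common limit at each $z\in\mathbb C^+$. Tightness gives convergence as Herglotz functions.

For the invariance, complete $U$ to an orthogonal matrix $(U,U_\perp)$. In this basis,
$$\mathcal K_N^c=(NA)\star\big(-U_\perp^TBU_\perp/N\big),\qquad c(NA)=-e^{2iz/N}\Omega ,$$
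where $\Omega$ is the direct sum of the COE matrices. Its law is invariant under conjugation $\Omega\mapsto\hat u\,\Omega\,\hat u^T$ with $\hat u=u\oplus1$. By (4), this map sends $c(\mathcal K_N^c)$ to $u\,c(\mathcal K_N^c)\,u^T$ for all $z$ at once. The invariance passes to the limit.

Finally, apply this to a single channel. The scalar $c(\mathcal K(z))$ has a rotation-invariant law in the closed unit disc. Mass on the unit circle would give $\mathcal K(z)$ a Cauchy component, whereas its moments are finite by Lemma 4. On each smaller circle the mean of $c^{-1}$ is $c^{-1}(0)=i$. Hence $\mathbb E\mathcal K(z)=i$ for one channel. Now $\mathbb E\mathcal K_N^Y$ is diagonal with entries $\mathbb E\operatorname{tr}P_jG$, so uniform integrability gives the last two claims. ∎

### Mean level density: proof of Theorem 1(a)

By the Schur complement formula,
$$\operatorname{tr}(\mathbf H-z)^{-1}=\operatorname{tr}G(z)+f[\mathcal K_{N,22}],\qquad f[\mathcal K]=-\operatorname{tr}\Phi^{-1}\Phi',\qquad \Phi=z-h+v^T\mathcal Kv .$$
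For any Herglotz $\mathcal K$ we have $\operatorname{Im}\Phi>0$ and $\|(\operatorname{Im}\Phi)^{1/2}\Phi^{-1}(\operatorname{Im}\Phi)^{1/2}\|\le1$. The Schwarz–Pick lemma gives $\|(\operatorname{Im}\Phi)^{-1/2}\Phi'(\operatorname{Im}\Phi)^{-1/2}\|\le2/\operatorname{Im}z$. Therefore $|f|\le2\sum_j m_j/\operatorname{Im}z$, and $\mathbb Ef[\mathcal K_{N,22}]\to\mathbb Ef[\mathcal K_{22}]$.

For $|\nu|<1$, the function $\mathcal K_\nu=c^{-1}(\nu\,c(\mathcal K_{22}))$ is Herglotz. So $f[\mathcal K_\nu]$ is a rational function of $\nu$, bounded in the disc. For $|\nu|=1$ it has the law of $f[\mathcal K_{22}]$, by Proposition 5. The mean value theorem gives $\mathbb Ef[\mathcal K_{22}]=f[i\,1]$. Thus
$$\mathbb E\operatorname{tr}(\mathbf H-z)^{-1}\longrightarrow iK+\sum_a\frac1{\zeta_a-z}\qquad(z\in\mathbb C^+).$$
Convergence of Herglotz functions implies vague convergence of their measures, which proves (a). ∎

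For $\lambda_1=0$ this confirms the density found in Ref. [1]. For random $H_{\rm res}$, the exact resonant density is the finite-$m$ GOE density convolved with a Lorentzian. The second saddle point of Ref. [1] replaces the finite-$m$ density by a semicircle.

### Fixed energy and delay time: proof of Theorem 1(b), (c)

By (5) and Proposition 5, $k_N\to\mathcal K\star\Sigma$ in law. By (a) and (D), the convergence extends to values and derivatives at real points. This proves the existence of $S$ and $Q$.

Insert $c(\Sigma)=u\,c(\sigma)\,u$ in (4). The factors $u$ can be moved onto the second block of $\mathcal S$, where by Proposition 5 they do not change the law. So $\mathcal K\star\Sigma$ and $\mathcal K\star\sigma$ have the same law as functions of $z$. We define the coupling in Theorem 1 by
$$k=\mathcal K\star\sigma,\qquad k^0=\mathcal K_{11}. \tag{9}$$
By (A) and (D), $\mathcal K$ is almost surely analytic at $0$. Since $\sigma(0)=0$,
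$$k(0)=k^0(0),\qquad k'(0)=(k^0)'(0)+\mathcal K_{12}(0)\,\sigma'(0)\,\mathcal K_{21}(0).$$
The first identity is (b).

At finite $N$, put $C_j=Y_1^TG(0)P_jG(0)Y_1\ge0$. These matrices sum to $(\mathcal K^Y_{N,11})'(0)$, so they are tight. Given $H$ and $Y_1$, the rows of $Y_2^TG(0)Y_1$ are independent centred Gaussian vectors, and those in slice $j$ have covariance $C_j$. This conditional law persists in a subsequential limit. If $\tau_{ja}$ are the eigenvalues of $\tau_j$, we obtain
$$(k^0)'(0)=\sum_jC_j,\qquad k'(0)=\sum_j\Big(C_j+\sum_a\tau_{ja}\,g_{ja}g_{ja}^T\Big). \tag{10}$$
Given $k^0(0)$ and the $C_j$, the vectors $g_{ja}$ are independent centred Gaussians with covariance $C_j$. The conditional mean of $k'(0)$ is therefore $\sum_jR_jC_j$. With $k_w=w^Tkw$,
$$Q=2(1+ik_w)^{-1}k_w'(1-ik_w)^{-1}, \tag{11}$$
and (c) follows. ∎

For one slice and one lead channel, (10) gives the exact relation
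$$Q(0)=Q^0(0)\Big(1+\sum_a\tau_a\chi_a^2\Big), \tag{12}$$
where the $\chi_a$ are standard Gaussians, independent of each other and of $Q^0(0)$. For a single resonance at $E_1=0$ the factor is $1+\chi^2/\alpha$, whereas rescaling would give the constant $1+1/\alpha$.

### Frequency dependence: proof of Theorem 1(d)

Put $\delta=\sqrt\varepsilon+\varepsilon'$. We may assume that $\delta$ is small, since $\|S-S^0\|\le2$. Let $z\in\mathbb C^+$ with $|z|\le x_*+1$. The symbol $O_P$ denotes a bound that holds with any prescribed probability less than one, uniformly in such $z$, in large $N$, and in the resonance parameters. Set
$$\mathcal H=H-z/R-Y_2\,\sigma(z/R)\,Y_2^T,\qquad \mathcal H_0=H-z .$$
Then $(\mathcal K_N^Y\star\sigma)(z/R)=Y_1^T\mathcal H^{-1}Y_1$ and $\mathcal K^Y_{N,11}(z)=Y_1^T\mathcal H_0^{-1}Y_1$.

*Step 1: comparison with added absorption.* Condition on $H$. Use (8) with $2K$ blocks, namely the $K$ slices and the $K$ groups of resonant channels. Put $\kappa=1$ between slice $j$ and group $j$, and $\kappa=0$ otherwise. The off-diagonal part of $B_1$ is then a copy of $Y_2$.

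Start one solution from
$$\xi_0'=\big[G(i+z/R)\oplus\sigma(z/R)\big].$$
At time $1$ its background block is $(\mathcal H-i)^{-1}$.

Start a second solution $\xi$ from the matrix $G(i+z/R)\oplus0$. Give it the true traces on the slices, and the value $z-z/R$ as the trace coordinate of each group. For a matrix supported on the background, the noise and the cubic term in (8) vanish. What remains is $\dot X=(z-z/R)X^2$. Thus $\xi$ has constant group coordinates and matrix component
$$G(i+z_t)\oplus0,\qquad z_t=z/R+t(z-z/R).$$
Its background block at time $1$ is $(\mathcal H_0-i)^{-1}$.

We have $\|G(i+z_t)\|\le1$ and $G(i+z_t)=G(i)+z_tG(i)G(i+z_t)$. Lemma 4 therefore gives $\sup_t\|\xi_t\|=O_P(1)$. By (7), $\|\xi_0-\xi_0'\|\le C\delta$. Lemma 3, whose constant does not depend on the $m_j$, now yields
$$\|[Z]\|=O_P(\delta),\qquad Z=(\mathcal H-i)^{-1}-(\mathcal H_0-i)^{-1}.$$

*Step 2: removal of the absorption.* By (A), $\|\mathcal H_0^{-1}\|\le1/\operatorname{dist}(\operatorname{Re}z,\operatorname{spec}H)=O_P(1)$. Since $\mathcal H_0^{-1}=(\mathcal H_0-i)^{-1}(1-i\mathcal H_0^{-1})$, also $\|\mathcal H_0^{-1}\|_2=O_P(1)$. Consider the identity
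$$\mathcal H^{-1}-\mathcal H_0^{-1}=(1-i\mathcal H^{-1})\,Z\,(1-i\mathcal H_0^{-1}).$$
For small $\delta$ it first gives $\|\mathcal H^{-1}\|_2=O_P(1)$. On expanding the right side, every term other than $Z$ then has trace norm $O_P(\delta)$. Hence $\|[\mathcal H^{-1}-\mathcal H_0^{-1}]\|=O_P(\delta)$.

*Step 3: passage to the limit.* Apply (1) to the independent matrix $Y_1$ and let $N\to\infty$. For the coupling (9) this gives
$$\|k(z/R)-k^0(z)\|=O_P(\delta). \tag{13}$$
Both functions are almost surely analytic at any given real point. The bound is uniform in $z$, so it extends to real $z$. Finally, $c$ is 2-Lipschitz on matrices with nonnegative imaginary part. This proves (d). ∎

### The criterion: proof of Theorem 2

The slices are now identical. Write $L$ and $\tau$ for the matrices of one slice, and $\tau_a$ for the eigenvalues of $\tau$. Put $q=\operatorname{tr}Q^0(0)$. Diagonalizing the quadratic forms in (10) and (11) gives
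$$\operatorname{tr}Q(0)=q+\sum_{l=1}^{KM}\sum_aq_l\,\tau_a\,\chi_{la}^2,\qquad q_l\ge0,\qquad\sum_lq_l=q, \tag{14}$$
where the $\chi_{la}$ are independent standard Gaussians, independent of the $q_l$.

**1 implies 2.** For real $x$,
$$\operatorname{Im}\operatorname{tr}L(1-xL)^{-1}=\operatorname{tr}\,(1-xL^*)^{-1}(\operatorname{Im}L)(1-xL)^{-1}.$$
Hence $R^{-1}\rho(x/R)=(K/\pi)(1+O(|x|\varepsilon))$. By (14), $R^{-1}\operatorname{tr}Q(0)$ has conditional mean $q$ and conditional variance at most $2q^2\operatorname{tr}\tau^2/R^2\le2q^2\varepsilon$.

**1 implies 3.** The statement about $S$ follows from Theorem 1(d). The levels do not depend on the leads, so to study them we may place one lead channel in each slice. Let $\operatorname{Pol}(k)$ be the counting measure of the set of poles of $k$.

Realize a level process $\mu$ jointly with $k$ along a subsequence. The representing measure of $k_N$ is supported on the levels, and this property survives vague limits. So $\mu\ge\operatorname{Pol}(k)$. Fatou's lemma gives $\mathbb E\mu\le\rho\,dx$.

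Without resonances, both are equalities. To see this, use $\mathcal K_N^Y$. Each normalized eigenvector of $H$ has weight at least $1/K$ in some slice. Given $H$, the trace norm of its residue is therefore below $y$ with probability at most $\sqrt{Ky}$. Together with (A), this shows that in any bounded interval all residues and all gaps exceed $y$ with probability tending to one as $y\to0$, uniformly in $N$. Hence $\mu^0=\operatorname{Pol}(k^0)$. By (A) the level counts are uniformly integrable, so $\mathbb E\operatorname{Pol}(k^0)=(K/\pi)\,dx$.

Now let $\varepsilon\to0$. The pairs formed by the dilated measure $\mu$ and the function $k(\cdot/R)$ are tight. Let $(\mu_*,k_*)$ be a limit point. By (13), $k_*$ has the law of $k^0$. As before, $\mu_*\ge\operatorname{Pol}(k_*)$, and
$$\mathbb E\mu_*\le(K/\pi)\,dx=\mathbb E\operatorname{Pol}(k_*).$$
Thus $\mu_*=\operatorname{Pol}(k_*)$, which has the law of $\mu^0$.

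Statement 3 contains statement 2, so one implication remains.

**2 implies 1.** The function $\varphi(t)=e^t(1+2t)^{-1/2}$ is strictly increasing for $t\ge0$, with $\varphi(0)=1$. By (14) and $\sum_a\tau_a=R-1$,
$$\mathbb Ee^{-\operatorname{tr}Q(0)/R}=\mathbb E\Big[e^{-q}\prod_{l,a}\varphi\Big(\frac{q_l\tau_a}R\Big)\Big]\ \ge\ \mathbb E\Big[e^{-q}\varphi\Big(\frac{q\|\tau\|}{KMR}\Big)\Big].$$
We have $\mathbb P(q>0)>0$. Indeed, $q=0$ forces the Herglotz function $w^Tk^0w$ to be a real constant, whereas its mean is $iw^Tw\ne0$. Since the left side tends to $\mathbb Ee^{-q}$, we conclude that $\|\tau\|/R\to0$.

Next, $1/\zeta_a$ lies in the numerical range of $L$. Therefore
$$\frac{R\Gamma_a}{|R\zeta_a|^2}=\frac{\operatorname{Im}(1/\zeta_a)}R\le\frac{\|\tau\|}R\longrightarrow0 .$$
If some $R\zeta_a$ stayed bounded along a subsequence, then $R\Gamma_a\to0$ along it. Its Lorentzian would produce a point mass in the limit of $R^{-1}\rho(x/R)\,dx$, contrary to statement 2. So $\min_a|R\zeta_a|\to\infty$.

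Finally, bring $L$ to upper triangular form by a unitary transformation. Its diagonal entries are the $1/\zeta_a$. Its strictly upper part is $2i$ times that of $\operatorname{Im}L$, and so has squared Hilbert–Schmidt norm at most $2\operatorname{tr}\tau^2\le2R\|\tau\|$. Hence
$$\varepsilon\le\max_a\frac1{|R\zeta_a|}+\Big(\frac{2\|\tau\|}R\Big)^{1/2}\longrightarrow0 .\qquad∎$$

## 5. Conclusions

Consider identical slices. The conductance is bounded, so Theorem 1(d) shows that for $\varepsilon\to0$ and every $n$,
$$\mathbb E\prod_{l=1}^ng(x_l/R)\longrightarrow\mathbb E\prod_{l=1}^ng^0(x_l),$$
uniformly for bounded $x_l$. The intensity autocorrelation function is thus compressed in frequency by the factor $R$. A diffusion constant read off from it obeys ${\cal D}={\cal D}^0d_{\rm eff}/d$, which is the resonance dip of Ref. [1]. If the diffusion constant is instead defined through the mean delay time, Theorem 1(c) makes this relation exact for every $m$ and $\Gamma$.

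The two definitions need different conditions because rescaling is a law of large numbers. It can hold for one broad resonance, and for many resonances each narrower than the level spacing. When $\varepsilon$ does not tend to zero, the mean density or the delay-time distribution departs from it. Equation (12) gives the departure explicitly for one slice and one channel.

We have not proved bounds uniform in $K$, in the couplings $\kappa_{ij}$ or in the number of lead channels. Nor have we treated $m$ proportional to $N$, direct coupling of resonances to leads, or the passage to classical waves. The level statistics are shown to converge in distribution; we have not proved convergence of their higher moments.

## References

1. B. Elattari, V. Kagalovsky and H. A. Weidenmüller, *The effect of resonances on diffusive scattering*, arXiv:cond-mat/9803115.
2. B. Elattari, V. Kagalovsky and H. A. Weidenmüller, *Chaotic scattering with resonance enhancement*, arXiv:cond-mat/9608097.
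3. B. Elattari, V. Kagalovsky and H. A. Weidenmüller, *Non-linear supersymmetric sigma-model for diffusive scattering of classical waves with resonance enhancement*, arXiv:cond-mat/9803100.
4. M. P. van Albada, B. A. van Tiggelen, A. Lagendijk and A. Tip, Phys. Rev. Lett. **66**, 3132 (1991).
5. S. Iida, H. A. Weidenmüller and J. Zuk, Ann. Phys. (N.Y.) **200**, 219 (1990).
6. M. Shcherbina and T. Shcherbina, arXiv:1802.03813 and arXiv:2112.04455.
7. Y. V. Fyodorov and D. V. Savin, *Random matrix theory for chaotic wave scattering and transport*, arXiv:2606.10957.
8. P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, *Distribution of the quantum mechanical time-delay matrix for a chaotic cavity*, arXiv:cond-mat/9809022.
9. M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Relat. Fields **163** (2015).
10. J. Najnudel and B. Virág, *The bead process for beta ensembles*, Probab. Theory Relat. Fields **179** (2021).
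11. P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. B **55**, 4695 (1997).
12. P. A. Mello, P. Pereyra and T. H. Seligman, Ann. Phys. (N.Y.) **161**, 254 (1985).
13. P. von Soosten and S. Warzel, *The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion*, Electron. J. Probab. **23** (2018).
14. R. Peled, J. Schenker, M. Shamis and S. Sodin, *On the Wegner orbital model*, arXiv:1608.02922.
15. P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, arXiv:2103.06841.
16. M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).
17. F. Haake, M. Kuś, H.-J. Sommers, H. Schomerus and K. Życzkowski, J. Phys. A **29**, 3641 (1996).
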